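# A Trichotomy for the Maximum Flow Problem with Minimum Quantities from a Fixed Catalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum flow problem with minimum quantities, each arc is either unused or carries an amount between its minimum quantity and its capacity. We ask how the difficulty of the problem depends on the *catalog* of (minimum quantity, capacity) pairs from which the arcs are taken.

We show that every fixed catalog falls into one of three classes. If no minimum quantity exceeds the greatest common divisor of the finite capacities, the problem is solvable in polynomial time. If some minimum quantity exceeds some capacity, it is NP-hard to decide whether any flow can be sent. In all other cases, there is a 2-approximation algorithm but, unless P = NP, no polynomial time approximation scheme. An analogous trichotomy holds for every finite catalog of arbitrary finite sets of admissible flow values containing zero.

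For a common minimum quantity $\lambda\ge2$ and arbitrary capacities of at least $U\ge\lambda$, we further show that the best polynomial time approximation ratio is $1+\Theta(\lambda/U)$ unless P = NP. If $\lambda$ divides $U$, the worst-case ratio between the maximum flow values without and with minimum quantities is exactly $1+(\lambda-1)/U$.

**Keywords:** maximum flow problem, minimum quantities, complexity classification, hardness of approximation

## 1 Introduction

The classical theory of maximum flows [1] allows an arc to carry any amount up to its capacity. The *maximum flow problem with minimum quantities (MFPMQ)* forbids small positive amounts. Thielen and Westphal [11] motivate it by wastewater pipes, which clog when too little runs through them. Pipes, however, come in standard sizes. This raises the question of which collections of sizes make the problem easy, which make it approximable, and which rule out approximation altogether.

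An *arc type* is a set $D\subseteq\mathbb N_0$ with $0\in D\neq\{0\}$. Its *capacity* is $u(D):=\sup D$. A *catalog* is a nonempty set $\Gamma$ of types. Each catalog defines its own problem:

**Definition 1 (Maximum Flow Problem with Catalog $\Gamma$, MF($\Gamma$)).**
INSTANCE: *A directed graph $G=(V,R)$, possibly with parallel arcs, a source $s$, a sink $t$, and a type $D(r)\in\Gamma$ for each $r\in R$.*
TASK: *Maximize the flow value over all feasible flows, i.e., all $s$-$t$-flows $f$ with $f(r)\in D(r)$ for every $r\in R$.*

We consider two kinds of catalogs. The first are finite or infinite catalogs of *minimum quantity types*
$$\langle\lambda,u\rangle:=\{0\}\cup\{x\in\mathbb N:\lambda\le x\le u\},\qquad \lambda\in\mathbb N,\quad u\in\mathbb N\cup\{\infty\},\quad \lambda\le u,$$
where we call $[\lambda,u]$ the *window* of the type. Since flows are integral, a minimum quantity of 0 is the same as one of 1. The second kind are finite catalogs of arbitrary finite types, which can also express batch sizes or isolated forbidden amounts.

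We write $\mathrm{OPT}$ for the optimum of an instance and $\mathrm{OPT}_0$ for the ordinary maximum flow value with respect to the capacities. Instances with $\mathrm{OPT}_0=\infty$ are unbounded and easy to recognize, so we exclude them.

### 1.1 Previous Work

MFPMQ goes back to Haugland, Eleyat, and Hetland [8], who proved weak NP-hardness on series-parallel graphs. Strong NP-hardness was shown in [4]. The closest work to ours is that of Thielen and Westphal [11]. They prove that the general problem cannot be approximated within any factor unless P = NP. For a common minimum quantity $\lambda$, they prove weak NP-hardness, give a $(2-\frac1\lambda)$-approximation by rounding the capacities, and solve the series-parallel case in polynomial time. Both of their reductions use minimum quantities that grow with the instance, so neither applies to a fixed finite catalog. Flow, packing, scheduling, and matching problems with minimum quantities are studied further in Sieber's thesis [10]. We are not aware of an earlier classification by arc types.

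Classifications by the set of permitted constraints are well established for constraint satisfaction problems (cf. [2, 9]). They do not apply directly here, because a flow variable occurs in only two conservation constraints (see [5] for this kind of restriction). A related problem prescribes sets of admissible vertex degrees in a subgraph. Cornuéjols [3] showed that it is tractable when all gaps in these sets have length one. For flows, we will see that a single missing value can already cause hardness.

### 1.2 Our Contribution

For a catalog of minimum quantity types, let $\Lambda$ be the supremum of the minimum quantities, $U$ the least capacity, and $g$ the greatest common divisor of the finite capacities ($g:=\infty$ if there are none). Then $g\le U$. We show in Sections 2 and 3 that the position of $\Lambda$ relative to these two numbers determines the class of the problem:

| Condition | Status of MF($\Gamma$) | Example of $\Gamma$ |
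|---|---|---|
| $\Lambda\le g$ | solvable in polynomial time | $\{\langle1,100\rangle,\langle100,10000\rangle\}$ |
| $g<\Lambda\le U$ | 2-approximable, NP-hard within $1+\varepsilon$ for some $\varepsilon=\varepsilon(\Gamma)>0$ | $\{\langle1,100\rangle,\langle100,10001\rangle\}$ |
| $U<\Lambda$ | NP-hard to decide whether $\mathrm{OPT}>0$ | $\{\langle1,100\rangle,\langle101,10000\rangle\}$ |

The upper bounds come from the rounding algorithm of [11]. The new part is that, unless P = NP, no further catalog is solvable or approximable, even on acyclic graphs and however wide its windows are.

In Section 4, we extend the trichotomy to finite catalogs of arbitrary finite types. Unless P = NP, the only tractable catalogs are those that become an ordinary maximum flow problem after division by $g$.

In Section 5, we quantify the middle class for identical minimum quantities $\lambda\geq 2$ and arbitrary capacities of at least $U$. The best approximation ratio is $1+\Theta(\lambda/U)$ unless P = NP. When $\lambda$ divides $U$, we also determine the supremum of $\mathrm{OPT}_0/\mathrm{OPT}$ exactly.

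## 2 Hardness of Approximation without a Common Value

We first show that two types without a common positive value can simulate all-or-nothing arcs of arbitrarily large size.

The *spectrum* of a network is the set of values of its feasible flows. A catalog *realizes* a set $Z$ if $Z$ is the spectrum of an acyclic network over the catalog in which no arc enters $s$ or leaves $t$. Such a network can be substituted for an arc of type $Z$. Series composition realizes the intersection of two realized sets.

**Lemma 1.** *Let $A$ and $B$ be finite types with $A\cap B=\{0\}$. Then there is $P\in\mathbb N$ such that, for every $j\in\mathbb N$, the catalog $\{A,B\}$ realizes $\{0,jP\}$ by an explicit network of size $\mathcal O(j)$.*

*Proof.* Consider equations
$$\alpha_1+\dots+\alpha_p=\beta_1+\dots+\beta_q\qquad\text{with } p,q\ge1,\ \alpha_k\in A\setminus\{0\},\ \beta_k\in B\setminus\{0\}.\tag{1}$$
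One such equation has $\max B$ copies of $\max A$ on the left and $\max A$ copies of $\max B$ on the right. Fix $p,q$ with $p+q$ minimum such that (1) has a solution, and fix a solution whose common sum $w$ is minimum for these $p,q$. Since $A\cap B=\{0\}$, we have $p+q\ge3$. Exchanging $A$ and $B$ if necessary, we may assume $p\ge2$. Let $a:=\max A$, $P:=aw$, and $M:=ja$.

The network has vertices $s,z,t$ and $x_i,y_i$ for $i\in\mathbb Z/M\mathbb Z$. Its arcs are:

- $jw$ parallel arcs of type $A$ from $s$ to $z$,
- $q$ parallel arcs of type $B$ from $z$ to each $x_i$, and $q$ more from each $y_i$ to $t$,
- one arc of type $A$ from $x_i$ to $y_{i+k}$ for each $i$ and each $k=1,\dots,p$.

Saturate the arcs leaving $s$, send $\beta_1,\dots,\beta_q$ through each bundle of type $B$, and send $\alpha_k$ along the $k$-th arc leaving each $x_i$. This is a feasible flow of value $Mw=jP$.

Conversely, take a feasible flow of positive value, and call $x_i$ or $y_i$ *active* if flow passes through it. Conservation at an active vertex is an equation of the form (1) with at most $p$ and $q$ terms, respectively. By minimality, all arcs at this vertex are used, and at least $w$ units pass through it. If $x_i$ is active, then so is $y_{i+2}$ because $p\ge2$, and hence so is $x_{i+1}$. Some $x_i$ is active, so all of them are, and the flow value is at least $Mw=jP$. This is also the total capacity leaving $s$. ∎

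**Theorem 1.** *Let $\Gamma$ be a catalog of minimum quantity types with $U<\Lambda$, or a finite catalog of finite types that have no common positive element. Then deciding whether $\mathrm{OPT}>0$ for an instance of MF($\Gamma$) is NP-hard, even on acyclic graphs.*

*Proof.* We first show that $\Gamma$ realizes finite types $A,B$ with $A\cap B=\{0\}$.

In the first case, let $A\in\Gamma$ have capacity $U$, and let $B'\in\Gamma$ have a minimum quantity $\lambda>U$. If $B'$ is finite, put $B:=B'$. Otherwise, let $B$ be the spectrum of one arc of type $B'$ in series with $\lambda$ parallel arcs of type $A$. This is a finite subset of $B'$ containing $\lambda U$.

In the second case, list the types as $D_1,D_2,\dots$ and let $i$ be minimal with $D_1\cap\dots\cap D_i=\{0\}$. Then $i\geq2$, and we put $A:=D_1\cap\dots\cap D_{i-1}$ and $B:=D_i$.

By Lemma 1, we may now use arcs of type $\{0,jP\}$ for polynomially bounded $j$. This lets us simulate the reduction of [11, Theorem 1] from the NP-complete problem EXACT COVER BY 3-SETS [7]. Given a family of triples on $n$ elements, take an arc $(s,s')$ of type $\{0,nP\}$ and an arc of type $\{0,3P\}$ from $s'$ to each triple. Add arcs of type $\{0,P\}$ from each triple to its elements and from each element to $t$. A positive flow has value $nP$, so each element receives exactly $P$ units, and the triples used form an exact cover. Conversely, every exact cover yields such a flow. ∎

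## 3 Windows with a Common Value

We now turn to catalogs of minimum quantity types with $\Lambda\le U$. If all capacities are infinite, every bounded instance has optimum zero, so we assume $U<\infty$.

The rounding algorithm of [11] can be run with any integer unit $\theta$ satisfying $\Lambda\le\theta\le U$. It replaces each capacity $u$ by $\lfloor u/\theta\rfloor$, computes an integral maximum flow, and multiplies it by $\theta$. The result is feasible, and it is an ordinary maximum flow for the capacities $\theta\lfloor u/\theta\rfloor$. If $\Lambda\le g$, the choice $\theta=g$ leaves all capacities unchanged. The choice $\theta=\Lambda$ lowers each finite capacity by at most $\Lambda-1$, to a value of at least $\Lambda\lfloor U/\Lambda\rfloor$. The Max-Flow Min-Cut Theorem therefore gives:

**Theorem 2.** *Let $\Gamma$ be a catalog of minimum quantity types. If $\Lambda\le g$, then MF($\Gamma$) is solvable in polynomial time. If $\Lambda\le U<\infty$, it can be approximated in polynomial time within*
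$$1+\frac{\Lambda-1}{\Lambda\lfloor U/\Lambda\rfloor}<2,$$
*and this guarantee holds even relative to $\mathrm{OPT}_0$.*

For the hardness proofs, it is convenient to work with supplies. A *transshipment network* is a directed graph with types from $\Gamma$ and supplies $b:V\to\mathbb Z$ that sum to zero. A function $f$ on its arcs is *admissible* if $f(r)\in D(r)$ for all $r$. The *error* of $f$ at $v$ is
$$e(v):=\sum_{r\in\delta^+(v)}f(r)-\sum_{r\in\delta^-(v)}f(r)-b(v),$$
where $\delta^+(v)$ and $\delta^-(v)$ are the sets of arcs leaving and entering $v$. The errors always sum to zero. An admissible function is a *solution* if all errors vanish. The network is *basic* if all supplies are multiples of $g$.

To *attach a source and a sink*, we add new vertices $s,t$ and join each $v$ to them by arcs of finite capacity. These are chosen so that the capacity from $s$ to $v$ minus the capacity from $v$ to $t$ equals $b(v)$. For a basic network, this takes $\mathcal O(|b(v)|)$ arcs at $v$, because $g$ is an integer combination of finitely many capacities in $\Gamma$.

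Let $F$ be the total capacity leaving $s$, which equals the total capacity entering $t$. A solution extends to a feasible flow of value $F$. Conversely, a feasible flow of value $F-\Delta$ leaves $\Delta$ units of capacity unused at each of $s$ and $t$. Its restriction to the transshipment network therefore satisfies
$$\sum_{v}|e(v)|\le2\Delta.\tag{2}$$

We reduce from a gap version of satisfiability. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas with five occurrences per variable from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses [6, Proposition 2.1.2]. As usual, give each occurrence its own variable and link the five copies by a cycle of implications. This multiplies the number of clauses by four. An assignment violating $k$ clauses of the new formula yields one violating at most $5k$ clauses of the old one. Hence the following problem is NP-hard for $\gamma:=\gamma_0/20$.

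GAP SAT: *Given a CNF formula with $m$ clauses and $n\le m$ variables, with at most three literals per clause and each literal in at most two clauses, distinguish whether it is satisfiable or every assignment violates at least $\gamma m$ clauses.*

The next construction uses an observation from the proof of [11, Theorem 2]: an amount below twice the minimum quantity cannot be split between two arcs.

**Lemma 2.** *Let $d\ge1$ and $\ell\ge2$ be integers and $c:=\ell d$. Let $T$ be a type of finite capacity $u$ with $u-d\in T$. Let $T^*$ be a type with $c\in T^*$ whose least positive element $\lambda$ satisfies $2\lambda>c$. Put $\mu:=\min\{d,2\lambda-c\}$. From an instance of GAP SAT, one can construct an acyclic transshipment network over $\{T,T^*\}$ with the following properties:*

1. *It has $\mathcal O(m)$ vertices and $\mathcal O(m\ell)$ arcs, its supplies are integer combinations of $u$ and $d$, and $\sum_v|b(v)|=\mathcal O(m\ell u)$. The implied constants are absolute.*
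2. *If the formula is satisfiable, the network has a solution.*
3. *If every assignment violates at least $\gamma m$ clauses, every admissible function has $\sum_v|e(v)|\ge\mu\gamma m/4$.*

*Proof.* There is a vertex for each variable $x$, each literal $z$, and each clause $K$, and one further vertex $o$. Each variable has an arc of type $T^*$ to each of its two literals. Each clause has an arc of type $T$ to each of its literals, and $o$ has $\ell$ parallel arcs of type $T$ to every literal.

Start with supply $c$ at each variable, $0$ at each literal, $-d$ at each clause, and $md-nc$ at $o$. Then, for each arc of type $T$, add $u$ to the supply of its tail and subtract $u$ from the supply of its head. Property 1 and acyclicity are immediate.

For an admissible $f$, write $y(r):=u-f(r)\ge0$ for the unused capacity of an arc of type $T$. If $z$ and $\bar z$ are the two literals of the variable $x$, then
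$$e(x)=f(x,z)+f(x,\bar z)-c,\qquad e(z)=\sum_{r}y(r)-f(x,z),\qquad e(K)=d-\sum_{z'\in K}y(K,z'),$$
where $r$ ranges over the arcs from $o$ and from the clauses into $z$.

Given a satisfying assignment, send $c$ from each variable to its true literal and nothing to the other one. Set $y=d$ on one arc from each clause to a true literal. If a true literal is chosen by $j\le2\le\ell$ clauses, also set $y=d$ on $\ell-j$ of its arcs from $o$. Set $y=0$ elsewhere. This function is admissible and has no error outside $o$. As the errors sum to zero, it is a solution.

For property 3, let $f$ be admissible. Make a variable true if and only if the arc to its positive literal is used. Let $K$ be a violated clause. If some variable $x$ of $K$ uses both of its arcs, then $e(x)\ge2\lambda-c$. Otherwise, no literal $z\in K$ receives flow from its variable. In that case $e(z)\ge y(K,z)$ for all $z\in K$, and so $e(K)+\sum_{z\in K}e(z)\ge d$.

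In both cases, the absolute errors at $K$, its literals, and its variables sum to at least $\mu$. Each vertex is counted for at most four clauses, which proves the bound. ∎

**Theorem 3.** *Let $\Gamma$ be a catalog of minimum quantity types with $g<\Lambda\le U$. Then there is $\varepsilon>0$ such that approximating MF($\Gamma$) within $1+\varepsilon$ is NP-hard, even on acyclic graphs.*

*Proof.* Here $g$, $U$, and $\Lambda$ are all finite. We apply Lemma 2 with $d:=g$ and $\ell:=\lceil\Lambda/g\rceil\ge2$.

Since $g<U$, some $T\in\Gamma$ has a finite capacity $u>U$. Both numbers are multiples of $g$, so $u-g\ge U\ge\Lambda$, and thus $u-g\in T$. Let $T^*\in\Gamma$ have minimum quantity $\Lambda$. The number $c=\ell g$ is the least multiple of $g$ that is at least $\Lambda$. Hence $\Lambda\le c\le U$, which gives $c\in T^*$, and $c<\Lambda+g<2\Lambda$.

The resulting network is basic, so we can attach a source and a sink with $F=\mathcal O(m)$, where the constant depends on $\Gamma$. For satisfiable formulas, $\mathrm{OPT}=F$. In the other case of GAP SAT, (2) gives $\mathrm{OPT}\le F-\mu\gamma m/8$. ∎

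## 4 Arbitrary Sets of Admissible Values

We now show that the trichotomy does not depend on the positive admissible values forming an interval.

**Theorem 4.** *Let $\Gamma$ be a finite catalog of finite types, and let $g$ be the greatest common divisor of their capacities.*

*(a) If every $D\in\Gamma$ contains all multiples of $g$ in $[0,u(D)]$, then MF($\Gamma$) is solvable in polynomial time.*

*(b) If the condition in (a) fails but the types have a common positive element, then MF($\Gamma$) has a constant factor approximation algorithm, and it is NP-hard to approximate within $1+\varepsilon$ for some $\varepsilon>0$.*

*(c) If the types have no common positive element, then deciding whether $\mathrm{OPT}>0$ is NP-hard.*

Part (a) follows from the rounding algorithm with $\theta=g$, and part (c) is contained in Theorem 1. For the algorithm in (b), let $\theta$ be a common positive element and send $\theta$ units along each path of a maximum family of arc-disjoint $s$-$t$-paths. By Menger's theorem, this loses a factor of at most $\max_{D\in\Gamma}u(D)/\theta$.

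It remains to prove the hardness in (b). The difficulty is that values not divisible by $g$ may lie close to a missing multiple of $g$ and stand in for it. We show that each such value can either be enforced, and then used as a supply, or is never needed. This parallels the passage to a core with constants in constraint satisfaction [2].

A *gadget* is a transshipment network with two distinct terminals $v,v'$. Its *spectrum* is the set of $x\in\mathbb Z$ for which it has a solution after $x$ is added to $b(v)$ and subtracted from $b(v')$. We *insert* a gadget into another network by identifying its terminals with two vertices there and adding up the supplies. If an admissible function has no error at the inner vertices of the gadget, the gadget acts like an arc from $v$ to $v'$ carrying some $x$ in its spectrum. We then say that it *transfers* $x$.

We use the following operations:

- Exchanging the terminals negates the spectrum.
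- Moving supply from one terminal to the other translates the spectrum.
- Series composition intersects two spectra, and parallel composition yields their Minkowski sum.
- *Cutting* an arc $(p,q)$ of a transshipment network replaces it by arcs $(p,v')$ and $(v,q)$ of the same type, where $v,v'$ are new terminals with supply zero. The spectrum is the set of values that the arc takes in solutions.

Call an integer $d$ *forced* if some basic gadget has spectrum $\{d\}$. The forced integers are closed under addition and negation. Moreover, $g$ is forced by two isolated terminals with supplies $-g$ and $g$. So the forced integers form a group $h\mathbb Z$ for a positive divisor $h$ of $g$. Fix a basic gadget $Q$ with spectrum $\{h\}$.

Any transshipment network with supplies in $h\mathbb Z$ can be *made basic* as follows. Choose a root vertex $o$. For each $v\ne o$, let $0\le j<g/h$ satisfy $b(v)\equiv jh\pmod g$. Move $jh$ units of supply from $v$ to $o$, and insert $j$ copies of $Q$ from $o$ to $v$. All supplies are then multiples of $g$; at $o$, this holds because they sum to zero. The solutions of the new network restrict to exactly the solutions of the old one.

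Call an admissible function *coarse* if all its values are multiples of $h$.

**Lemma 3.** *Let $N$ be a transshipment network with supplies in $h\mathbb Z$, and let $E$ be a set of its vertices. If some admissible function has no error outside $E$, then some coarse admissible function has no error outside $E$.*

*Proof.* First let $E=\emptyset$. We use induction on the number of arcs, the case without arcs being trivial. Pick an arc $r=(p,q)$, and let $d$ be the least value it takes in a solution. Making $N$ basic and cutting $r$ gives a basic gadget whose spectrum has minimum $d$.

Compose $g$ copies of this gadget in parallel, add $gd$ to the supply of $v$, and subtract $gd$ from that of $v'$. This network is basic and has a solution. In every solution, each copy transfers at least $d$ and all copies together transfer $gd$, so each transfers exactly $d$. Cutting the arc $(v,q)$ of one copy shows that $d$ is forced, i.e., $h\mid d$.

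Now delete $r$ from $N$, decrease $b(p)$ by $d$, and increase $b(q)$ by $d$. The smaller network has a solution and supplies in $h\mathbb Z$. By induction it has a coarse solution, which we extend by $f(r):=d$.

For general $E$, let $f$ be the given function. Take $h$ copies of $N$. For each $v\in E$, identify the $h$ copies of $v$ and set the supply of the merged vertex to $h$ times the net outflow of $f$ at $v$. All supplies lie in $h\mathbb Z$, and the copies of $f$ form a solution. By the first part there is a coarse solution, and its restriction to one copy is as required. ∎

The *coarse spectrum* of a gadget is defined like its spectrum, but with coarse solutions only. Let $\mathcal X$ be the family of coarse spectra of gadgets with supplies in $h\mathbb Z$. Its members are finite subsets of $h\mathbb Z$. It is closed under negation, intersection, and translation by multiples of $h$. For every $D\in\Gamma$, it contains the set $D\cap h\mathbb Z$, which has minimum $0$ and maximum $u(D)$.

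**Lemma 4.** *If the condition in Theorem 4(a) fails, then $\mathcal X$ contains $\{0,p\}$ and $\{0,q\}$ for two distinct positive integers $p,q$.*

*Proof.* If $X\in\mathcal X$ has minimum $0$ and least positive element $x_1$, then
$$X\cap(x_1-X)=\{0,x_1\}\in\mathcal X.\tag{3}$$
In particular, $\mathcal X$ contains some set $\{0,\delta\}$ with $\delta>0$. Suppose that $\delta$ is unique. We claim that every $X\in\mathcal X$ with minimum $0$ and maximum $M$ equals $\delta\mathbb Z\cap[0,M]$.

We use induction on $|X|$ and may assume $M>0$. Applying (3) to $X$ and to $M-X$ shows that $\delta\in X$ and $M-\delta\in X$. Thus $X\cap(X-\delta)$ is a proper subset of $X$ with minimum $0$ and maximum $M-\delta$. By induction, it equals $\delta\mathbb Z\cap[0,M-\delta]$. Hence $\delta\mid M$ and $X\supseteq\delta\mathbb Z\cap[0,M]$.

For any $x\in X$ with $x<M$, the set $X\cap(x-X)$ is a proper subset of $X$ with minimum $0$ and maximum $x$. By induction, $\delta\mid x$. This proves the claim.

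Applied to the sets $D\cap h\mathbb Z$, the claim shows that $\delta$ divides every capacity, and hence $g$. It also shows that each $D\in\Gamma$ contains all multiples of $\delta$ in $[0,u(D)]$. So the condition in Theorem 4(a) holds, a contradiction. ∎

*Proof of the hardness in Theorem 4(b).* Apply Lemma 1 to the two sets from Lemma 4, and replace each arc by the corresponding gadget. This gives gadgets $V_1,V_2$ with supplies in $h\mathbb Z$ and coarse spectra $\{0,P\}$ and $\{0,2P\}$ for some positive $P\in h\mathbb Z$. The gadgets $V_1,V_2,Q$ depend only on $\Gamma$, so they have constant size.

Given an instance of GAP SAT, create vertices for the variables, literals, and clauses, and a vertex $o$. Put supply $2P$ at each variable, $0$ at each literal, $-P$ at each clause, and $(m-2n)P$ at $o$. Then insert:

- a copy of $V_2$ from each variable to each of its two literals,
- a copy of $V_1$ from each literal to each clause containing it,
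- two copies of $V_1$ from each literal to $o$.

Call the result $N$. Make $N$ basic with root $o$, and attach a source and a sink. The size of this instance and the number $F$ are both $\mathcal O(m)$.

If the formula is satisfiable, each variable sends $2P$ to its true literal, each clause takes $P$ from one true literal, and the remainder goes to $o$. Hence $\mathrm{OPT}=F$.

Conversely, consider a feasible flow of value $F-\Delta$. By (2), at most $2\Delta$ vertices of the basic network have a nonzero error. The restriction to $N$ can have an error at $v\ne o$ only if one of these vertices is $v$ itself or an inner vertex of a copy of $Q$ ending at $v$. So its errors lie in $E\cup\{o\}$ for a set $E$ with $o\notin E$ and $|E|\le2\Delta$. By Lemma 3, $N$ has a *coarse* admissible function with no error outside $E\cup\{o\}$. We work with this function from now on.

Make a variable true if and only if the copy of $V_2$ leading to its positive literal has no inner vertex in $E$ and transfers $2P$. Call a clause *clean* if $E$ contains none of the following: the clause, its literals, its variables, and the inner vertices of the copies of $V_1,V_2$ attached to any of these.

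A clean clause receives $P$ from one of its literals $z$. All gadgets leaving $z$ transfer nonnegative amounts, so $z$ receives $2P$ from its variable. That variable then sends nothing to the opposite literal, and hence $z$ is true. Each vertex of $E$ prevents at most four clauses from being clean, so at most $8\Delta$ clauses are violated. In the negative case of GAP SAT, we therefore have $\mathrm{OPT}\le F-\gamma m/8$. ∎

## 5 Identical Minimum Quantities and Large Capacities

For integers $U\ge\lambda\ge2$, let $\Gamma_{\lambda,U}:=\{\langle\lambda,u\rangle:u\ge U\}$. This catalog has $g=1$, so it belongs to the middle class however large $U$ is. Theorem 2 gives an approximation ratio of at most $1+2\lambda/U$. We show that the error term has the right order.

**Theorem 5.** *There is an absolute constant $\kappa>0$ such that, for all integers $U\ge\lambda\ge2$, approximating MF($\Gamma_{\lambda,U}$) within $1+\kappa\lambda/U$ is NP-hard, even on acyclic graphs.*

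*Proof.* Apply Lemma 2 with $d:=\lceil\lambda/2\rceil$, $\ell:=2$, and $T:=T^*:=\langle\lambda,U+d\rangle$. Its assumptions hold because $U\in T$ and $\lambda\le c\le\lambda+1\le U+d$. Moreover, $\mu\ge\min\{d,\lambda-1\}\ge\lambda/2$.

Attach a source and a sink by giving each vertex $v$ one arc from $s$ of capacity $U+\max\{b(v),0\}$ and one arc to $t$ of capacity $U+\max\{-b(v),0\}$. Since $U+d\le2U$, we have $F=\mathcal O(mU)$ with an absolute constant. By (2), it is NP-hard to distinguish $\mathrm{OPT}=F$ from $\mathrm{OPT}\le F-\lambda\gamma m/16$. ∎

Finally, we ask how much flow the minimum quantities can cost when the capacities are large. On series-parallel graphs, they cost nothing once $U\ge2\lambda-1$. Indeed, sets $\langle\lambda,u\rangle$ with $u\ge2\lambda-1$ are closed under intersection and Minkowski sum, so the spectrum of such a network is $\langle\lambda,\mathrm{OPT}_0\rangle$. On planar graphs, in contrast, the bound of Theorem 2 cannot be improved when $\lambda$ divides $U$.

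**Theorem 6.** *Let $U\ge\lambda\ge2$ be integers, and let $\pi$ be the supremum of $\mathrm{OPT}_0/\mathrm{OPT}$ over all instances of MF($\Gamma_{\lambda,U}$) with $\mathrm{OPT}_0>0$. Then*
$$1+\frac{\lambda-1}{U}\ \le\ \pi\ \le\ 1+\frac{\lambda-1}{\lambda\lfloor U/\lambda\rfloor}.$$
*The lower bound holds already for planar acyclic graphs. In particular, $\pi=1+(\lambda-1)/U$ if $\lambda$ divides $U$.*

*Proof.* The upper bound is part of Theorem 2. For the lower bound, we force a loss of $\lambda-1$ on each of $k$ parallel paths and make all these losses occur in the same cut.

Let $w^1,\dots,w^M$ with $M=\lambda^k$ be the reflected Gray code on $\{0,\dots,\lambda-1\}^k$. It lists the code for $k-1$ coordinates alternately forwards and backwards while the last coordinate runs from $0$ to $\lambda-1$. Consecutive vectors differ by $\pm1$ in a single coordinate.

An *$i$-block* is a maximal interval of indices on which coordinates $i+1,\dots,k$ are constant. The whole index range is a $k$-block, and a $0$-block is a single index. For $i\geq1$, each $i$-block consists of $\lambda$ consecutive $(i-1)$-blocks, along which coordinate $i$ runs monotonically through all its values.

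Put $L:=U+\lambda-1$ and $w^\tau_0:=w^\tau_{k+1}:=0$. The graph has $k+1$ internally disjoint $s$-$t$-paths with $M$ arcs each, called *lanes* $0,\dots,k$. The $\tau$-th arc of lane $i$ has capacity
$$L+w_i^\tau-w_{i+1}^\tau\ \ge\ U.$$
Suppose $w^\tau$ and $w^{\tau+1}$ differ in coordinate $i$. Then the capacity of one of the lanes $i-1,i$ rises by one after the $\tau$-th arc, and that of the other falls by one. Join the heads of their $\tau$-th arcs by a *rung* of capacity $U$, directed towards the lane whose capacity rises. Rungs only join neighboring lanes, and there is one for each $\tau<M$. The graph is therefore planar and acyclic.

For each $\tau$, the $\tau$-th arcs of the lanes form a cut of capacity $(k+1)L$ with no backward arcs. Saturating all lanes and sending one unit over every rung shows that $\mathrm{OPT}_0=(k+1)L$.

Now fix a feasible flow, and call the unused capacity of an arc its *slack*. We claim that, for $1\le i\le k$, every $i$-block contains an $(i-1)$-block throughout which lane $i$ has slack at least $\lambda-1$.

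Within an $i$-block, lane $i$ meets a rung only between consecutive $(i-1)$-blocks, and exactly one there. So its capacity and its flow are constant on each $(i-1)$-block. Its capacities on these blocks are $\lambda$ consecutive integers in monotone order. Suppose all $\lambda$ slacks are at most $\lambda-2$. Then the flows on consecutive blocks differ by at most $\lambda-1$. Each difference is the flow on a single rung, so it must be zero. The flow is therefore constant and at most the smallest of the $\lambda$ capacities. At the largest capacity, this leaves slack at least $\lambda-1$, a contradiction.

Applying the claim for $i=k,k-1,\dots,1$ gives nested blocks ending in a single index $\tau$. At this index, each of the lanes $1,\dots,k$ has slack at least $\lambda-1$. The corresponding cut shows that
$$\mathrm{OPT}\le(k+1)L-k(\lambda-1)=(k+1)U+\lambda-1.$$
Letting $k\to\infty$ gives $\pi\ge L/U=1+(\lambda-1)/U$. ∎
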